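# Interception of a Curvature Constrained Target by a Dubins Vehicle on a Sphere with Free Terminal Orientation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the final location of a unit-speed Dubins vehicle on a unit sphere is allowed to move adversarially, and limits on reaching it are derived. The vehicle has geodesic curvature at most $U$ and turning radius $r=1/\sqrt{1+U^2}$. The target has speed $\nu<1$ and turn rate at most $W$. Interception means that every positive miss distance can be enforced from every initial state. For $\nu<U/2$, which covers all slower targets when $r\le 1/\sqrt5$, interception is shown to be possible if and only if $\nu W\le U$, which is Cockayne's planar criterion. This criterion fails for large turning radii: for fixed $\nu$ and $r\to1$, the critical turn rate is $(1+o(1))U$ instead of $U/\nu$. Further, the constant $1/2$ cannot be replaced by any $k>2/\pi$. For small $U$, a target of speed $kU$ and lateral acceleration $O(U^2)$ can stay almost a quarter of a great circle away forever.

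## I. Introduction

A Dubins vehicle moves forward at constant speed with bounded curvature, and is a standard model for fixed-wing aircraft [1]. Its shortest paths between two configurations on a sphere were studied in [2], [3]. In [4], Kumar, Darbha, Manyam, Tran, and Casbeer left the terminal orientation free. They showed that for $r\le1/2$, a fixed location is reached optimally by a path of type $CG$ or $CC$, or a degenerate one, where $C\in\{L,R\}$ is a tight turn and $G$ is a great circular arc. The range was extended to $r\le\sqrt3/2$ in [5].

If the final location is the position of a second vehicle that tries to avoid the first, the problem becomes Isaacs' game of two cars [6]. In a plane, Cockayne [7] showed that capture from every initial state is possible exactly when the pursuer is faster and has at least the lateral acceleration of the evader. Sufficient conditions in 3D were given in [8], and recent feedback laws for turn-constrained pursuers appear in [9], [10]. Pursuit on a sphere was studied in [11] for players that turn instantaneously.

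None of these studies determines how much motion of the final location can be tolerated in the model of [4]. The main contributions of this paper are the exact limit for $\nu<U/2$, and the asymptotically exact limit for each fixed $\nu<1$ as $r\to1$. The first compares lateral accelerations, whereas the second compares turn rates. In particular, on a sphere, a target that is inferior in both speed and acceleration can escape forever.

The proofs use several existing ideas: stable sets of differential games [12], [13], the matching of lateral motion in parallel navigation [7], Isaacs' involutes [6], and resonant bang-bang control on a sphere [14].

## II. Problem Formulation

As in [4], the configuration of the vehicle is $\mathbf R=[X,T,N]$. That of the target is $\mathbf R_E=[X_E,T_E,N_E]$. They evolve as

$$
\begin{aligned}
\dot X&=T,&\dot T&=-X+uN,&\dot N&=-uT,\\
\dot X_E&=\nu T_E,&\dot T_E&=-\nu X_E+wN_E,&\dot N_E&=-wT_E,
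\end{aligned}\tag{1}
$$

where $0<\nu<1$, and the controls are measurable with $|u|\le U$ and $|w|\le W$. The maximum lateral accelerations are $U$ and $\nu W$. The state is $g=\mathbf R^T\mathbf R_E\in SO(3)$. Let $d$ be the spherical distance from $X$ to $X_E$, and let $K=\{d=0\}$.

A *strategy* observes both configurations at multiples of a sampling period and selects the control for the next period.

- The vehicle *intercepts* if, for every $\ell>0$, it has a strategy that achieves $d<\ell$ from every initial state, against every $w$.
- The target *escapes* if, for some $\ell>0$ and some initial state, it has a strategy that keeps $d\ge\ell$ forever, against every $u$.

Let $W^*(U,\nu)$ be the supremum of the values of $W$ for which the vehicle intercepts.

A nonempty closed set $\mathcal S\subset SO(3)$ is *safe* if, for every initial state in $\mathcal S$ and every control $u$, some control $w$ keeps the state in $\mathcal S$ forever. The following form of the alternative theorem of [12], [13] is proved in Appendix A.

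**Lemma 1.** *If a safe set $\mathcal S$ is disjoint from $K$, the target escapes, with any $\ell<\min_{\mathcal S}d$. If no such set exists, the vehicle intercepts.*

Since (1) is affine in the controls, its trajectories are compact under locally uniform convergence. This has three consequences.

1. A decreasing intersection of safe sets is safe.
2. If the target follows a rule that depends only on the past, the closure of the set of states that can be visited is safe.
3. For a continuous function $\psi$, every state of a safe set starts a trajectory in that set with $u=U\operatorname{sgn}\psi$ wherever $\psi\ne0$. This *relay trajectory* is a limit of sample-and-hold trajectories.

Two symmetries map safe sets to safe sets. The *mirror* symmetry exchanges left and right for both players. The *antipodal* symmetry replaces $(X_E,T_E,w)$ by $(-X_E,-T_E,-w)$.

## III. Characterizing the Targets That Can Be Intercepted

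This section establishes the main result.

**Theorem 2.** *Let $0<\nu<1$.*

*(a) If $\nu<U/2$, the vehicle intercepts if and only if $\nu W\le U$.*

*(b) For each fixed $\nu$, $W^*(U,\nu)/U\to1$ as $U\to0$.*

*(c) For every $k>2/\pi$ and $\varepsilon>0$, there is a $k'$ such that, for all sufficiently small $U$, a target with $\nu=kU$ and $W=k'U$ can keep $d\ge\pi/2-\varepsilon$ forever from a suitable initial state.*

The two directions of (a) are proved in Subsections A and B. Parts (b) and (c) are proved in Subsection C.

### A. Interception for $\nu<U/2$ and $\nu W\le U$

Let $D=X_E-X$ and $J=\langle X,D\times\dot D\rangle$. For $0<d<\pi$, let $\beta$ and $\gamma$ be the headings of the vehicle and the target, measured leftward from the great circle directed from $X$ to $X_E$. Then

$$J=\sin d\,(\nu\sin\gamma-\sin\beta),\qquad \dot d=\nu\cos\gamma-\cos\beta.\tag{2}$$

A state with $J=0$, $\cos\beta>0$, and $0<d\le\pi/2$ will be called a *collision course*. On a sphere, the vehicle cannot in general maintain $J=0$. It will instead maintain a layer around this surface.

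**Lemma 3.** *Let $\nu<U/2$ and $\nu W\le U$. Every trajectory that starts on a collision course, and has $u=U\operatorname{sgn}J$ wherever $J\neq0$, reaches $K$.*

*Proof.* Outside $K$, let $M$ be the unit vector along $D\times\dot D$. Along this axis, the players have a common height and a common vertical speed,

$$z=\langle X,M\rangle=\langle X_E,M\rangle,\qquad \eta=\langle T,M\rangle=\nu\langle T_E,M\rangle .$$

Define $c=\sqrt{1-z^2}$, $n=\langle N,M\rangle$, $n_E=\langle N_E,M\rangle$, and $\Gamma=n+U|z|$. Let $\varphi\in(0,2\pi)$ be the angle about $M$ from $X$ to $X_E$. Note that $z$ has the sign of $J$.

It is shown in Appendix B that $M$ is well defined, that $n>0$, and that

$$n^2-\nu^2n_E^2=(1-\nu^2)c^2,\qquad n^2-n_E^2=(1-\nu^2)\eta^2/\nu^2,\tag{3}$$

$$\dot\varphi=-\frac{1-\nu^2}{n+\nu n_E}-2\rho z,\qquad \rho:=\frac{un-\nu wn_E-(1-\nu^2)z}{n+\nu n_E}.\tag{4}$$

Further, for $z>0$ and $u=U$,

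$$\dot\Gamma=-\rho\left[(U-z\Gamma)\cot(\varphi/2)-\eta\right].\tag{5}$$

Consider the layer

$$\mathcal T=\{\Gamma\le1,\ |z|<U/2,\ 0<\varphi\le\pi/2\}.$$

A collision course has $z=0$ and $\varphi=d$, and so lies in $\mathcal T$.

The layer is closed in $SO(3)\setminus K$. Indeed, $\Gamma\le1$ and $|z|=U/2$ would give $0<n\le1-U^2/2$. Hence $U^2<2$ and

$$\eta^2=1-z^2-n^2\ge U^2(3-U^2)/4>\nu^2,$$

which is impossible.

It is claimed that the trajectory remains in $\mathcal T$ until it reaches $K$. Consider states near a point of $\mathcal T$. By the mirror symmetry, the estimates are needed only for $z>0$. First,

$$\eta^2=1-\Gamma^2+2Uzn+(U^2-1)z^2\ \ge\ 1-\Gamma^2+Uzn.$$

The inequality is immediate for $U\ge1$. For $U<1$, it follows from $z<U/2$ and from $n\ge3/4$, which holds by (3). Using (3) again, the numerator of $\rho$ is at least

$$U(n-|n_E|)-(1-\nu^2)z\ \ge\ (1-\nu^2)\left(\frac{U\eta^2}{2\nu^2n}-z\right)\ \ge\ \frac{(1-\nu^2)U(1-\Gamma^2)}{2\nu^2n}.$$

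Therefore, $\rho\ge-O((\Gamma-1)_+)$, where $x_+=\max(x,0)$. By (4),

$$\dot\varphi\le-(1-\nu)+O((\Gamma-1)_+),$$

so the constraint on $\varphi$ is preserved.

Near a point of $\mathcal T$ with $\Gamma=1$, the bracket in (5) is bounded and positive, since $z<U/2$ and $|\eta|<U/2$. Also, $\Gamma>1$ implies $z\neq0$. Thus $\dot\Gamma\le O(\Gamma-1)$ whenever $\Gamma>1$, and Gronwall's inequality preserves $\Gamma\le1$. This proves the claim.

In $\mathcal T$, $\dot\varphi\le-(1-\nu)$. Hence, $K$ is reached in finite time. ∎

It remains to show that a collision course can be forced. Let $p=\mathbf R^TX_E$. Then

$$\dot p=-(u,0,1)\times p+\nu\mathbf R^TT_E,\qquad p=(\cos d,\ \sin d\cos\beta,\ -\sin d\sin\beta).\tag{6}$$

For $u=U$, the first term of $\dot p$, called the drift, is a clockwise rotation at rate $1/r$ about $a=(rU,0,r)$.

Fix $\bar\nu$ with $\nu<\bar\nu<\min(1,U/2)$, and let $\mu=\bar\nu r$. Let $\Delta$ be the closed cap with center $a$ and angular radius $\arcsin\mu$. It lies in $\{p_1>0,\ p_3>0\}$. Parametrize its boundary counterclockwise by angle as $b(\sigma)$, with unit tangent $e(\sigma)$. Each point outside $\Delta\cup(-\Delta)$ is uniquely of the form

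$$p=\cos l\;b(\sigma)-\sin l\;e(\sigma),\qquad 0<l<\pi,\quad 0\le\sigma<2\pi .$$

Choose the origin of $\sigma$ so that $e_1=(1,0,0)$ has coordinates $(\sigma,l)=(0,\lambda)$, and define

$$F(p)=\lambda+\mu\sigma-l .$$

The level curves of $F$ are involutes of $\partial\Delta$.

In these coordinates, the metric is $(dl-\mu\,d\sigma)^2+(1-\mu^2)\sin^2l\,d\sigma^2$. Hence, away from the cut $\sigma=0$, $\nabla F$ is the unit vector pointing toward $b(\sigma)$. For $u=U$, the drift changes $F$ at rate $-\mu/r=-\bar\nu$, and so

$$\dot F\le\nu-\bar\nu<0.\tag{7}$$

**Lemma 4.** *Let $f(\theta)=F(\cos\theta,\sin\theta,0)$ for $0<\theta<2\pi$. Then $f(0^+)=0$, and $f'>0$ wherever $U\sin\theta<\bar\nu$. Moreover,*

$$f\le0.3\bar\nu\ \text{ on }(0,\pi],\qquad f\le-0.16\bar\nu\ \text{ on }[\pi/2,\pi],\qquad f(\pi)\le-0.33\bar\nu .$$

*Proof.* At $e_1$, the drift decreases both $\theta$ and $\sigma$, which gives $f(0^+)=0$. On the equator, the third component of $\nabla F$ is positive because $b_3>0$. Evaluating $\nabla F$ on the drift therefore gives

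$$f'+U\sin\theta\sqrt{1-f'^2}=\bar\nu.$$

This proves the assertion on the sign of $f'$. For $0<\theta<\pi$, set $y=U\sin\theta/\bar\nu\ge2\sin\theta$. Solving for $f'$,

$$\frac{f'}{\bar\nu}=\frac{1-y^2}{1+y\sqrt{1+\bar\nu^2(y^2-1)}}\le\frac{1-y^2}{1+y^2}\le\frac{1-4\sin^2\theta}{1+4\sin^2\theta},$$

since the square root lies between $1$ and $y$. The integral of the last expression is the continuous branch of

$$f_0(\theta)=\tfrac2{\sqrt5}\arctan(\sqrt5\tan\theta)-\theta .$$

It decreases on $[\pi/6,5\pi/6]$ and increases on the rest of $[0,\pi]$. Finally, $f_0(\pi/6)<0.3$, $f_0(\pi/2)=\pi/\sqrt5-\pi/2<-0.165$, and $f_0(\pi)=2f_0(\pi/2)$. ∎

**Lemma 5.** *For $\nu<U/2$ and any $W$, every safe set meets $K$ or contains a collision course.*

*Proof.* Let $\mathcal S$ be safe, and write $\bar p=(p_1,p_2,|p_3|)$. Let $\Sigma$ be the union of $\Delta$ and the short great circular arc from $e_1$ to $b(0)$. Then $\Sigma\subset\{p_1>0\}$, and $F$ is smooth on $\{p_3\ge0\}\setminus\Sigma$. Every limiting value of $F$ at a point of $\Sigma$ is at least the distance of that point from $e_1$, since it is at least the length of a path to it within $\Sigma$.

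Consider a relay trajectory in $\mathcal S$ with $u=U\operatorname{sgn}p_3$, until $\bar p$ reaches $\Sigma$. When $p_3\ne0$, $\bar p$ moves as under a left turn. At almost every time with $p_3=0$, $\dot p_3=0$ and $\dot\theta\le-(1-\nu)$.

The azimuth of $\bar p$ about $a$ has a bounded branch off $\Sigma$. In the two cases, it decreases at a rate of at least $(1-\nu/\bar\nu)/r$ and $r(1-\nu)$, respectively. Hence, $\Sigma$ is reached in finite time. By (7) and Lemma 4, $F(\bar p)$ decreases except possibly at times when $p_3=0$ and $0<\theta<\pi$. In particular, $\max(F,0.3\bar\nu)$ does not increase.

Let $\ell_\pm$ be the least distance from $p$ to $\pm e_1$ over $\mathcal S$. Since $\Sigma$ is reached, $\ell_+<\pi/2$. By the antipodal symmetry, $\ell_-<\pi/2$. As $|\nabla F|=1$ on $\{p_1<0,\ p_3\ge0\}$, a state attaining $\ell_-$ satisfies

$$F(\bar p)\le\ell_--0.33\bar\nu.\tag{8}$$

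Following the relay trajectory from this state gives

$$\ell_+\le\max(\ell_--0.33\bar\nu,\ 0.3\bar\nu).$$

The antipodal image of $\mathcal S$ gives the same inequality with $\ell_+$ and $\ell_-$ exchanged. Therefore $\ell_\pm\le0.3\bar\nu$, and the state in (8) has $F(\bar p)<0$.

Along the relay trajectory from that state, $\max(F,-0.16\bar\nu)$ does not increase until $p$ meets the arc $\{p_3=0,\ 0<\theta\le\pi/2\}$. This occurs before $\Sigma$ is reached, since the limits of $F$ on $\Sigma$ are nonnegative. Thus $\mathcal S$ contains a state with $\beta=0$, $0<d\le\pi/2$, and $F<0$.

If $J=0$ at this state, the proof is complete. Otherwise, assume $J>0$ by the mirror symmetry, and follow a trajectory in $\mathcal S$ with $u=U$. It is claimed that, while $J>0$ and $d>0$, $p$ stays in

$$Q=\{p_1\ge0,\ p_2>0,\ p_3\le0\}.$$

The set $Q$ avoids $\pm\Delta$. It also avoids the cut, whose direction at $e_1$ is $(0,\bar\nu,\sqrt{1-\bar\nu^2})$. Hence, $F$ stays negative in $Q$ by (7).

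In $Q$, $J>0$ gives $0\le\sin\beta<\nu\sin\gamma$. Thus $\cos\beta\ge\sqrt{1-\nu^2}$ and, by (2), $\dot d\le-(1-\nu)$. At a point of $Q$ with $p_3=0$ and $F<0$, Lemma 4 gives $U\sin d\ge\bar\nu$, so $\dot p_3\le-U\sin d+\nu<0$. This proves the claim.

Since $\dot d\le-(1-\nu)$, the trajectory reaches either $K$ or a collision course. ∎

By Lemmas 3 and 5, every safe set meets $K$ when $\nu<U/2$ and $\nu W\le U$. By Lemma 1, the vehicle intercepts.

### B. Escape for $\nu W>U$

Superior acceleration lets the target dodge when the two headings are nearly equal or nearly opposite. It is first shown that the target can rule out every other approach.

Represent $g$ by a unit quaternion $\pm q$, and write $\nu_\pm=1\pm\nu$. From (1), $2\dot q=-(u\mathbf i+\mathbf k)q+q(w\mathbf i+\nu\mathbf k)$, that is,

$$
\begin{aligned}
2\dot q_0&=(u-w)q_1+\nu_-q_3,&2\dot q_1&=(w-u)q_0+\nu_+q_2,\\
2\dot q_2&=(u+w)q_3-\nu_+q_1,&2\dot q_3&=-(u+w)q_2-\nu_-q_0 .
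\end{aligned}\tag{9}
$$

Here $\sin^2(d/2)=q_2^2+q_3^2$, and the mirror symmetry negates $q_1$ and $q_2$.

**Lemma 6.** *Let $W\ge2$ and $\nu W\ge U$. There is a safe set $\mathcal S_0$ containing every state with $\langle D,\dot D\rangle\ge0$, such that a trajectory in $\mathcal S_0$ can be in $K$ at a positive time only with $T_E=\pm T$.*

*Proof.* Let $s=(q_2-q_0)_+$, and define the $C^1$ function

$$V=q_1^2-2q_1q_3-\tfrac12q_2^2+\tfrac12s^2 .$$

For $\delta>0$, let

$$\mathcal C_\delta=\{q_1,q_2,q_3>0,\ \ \nu_+q_0>\nu_-q_2,\ \ V>\delta\}.$$

On its closure, $V\le q_1(q_1-2q_3)$, so $q_1>2q_3$ and $q_1\ge\sqrt\delta$. It is claimed that, at each boundary point, a constant $w$ prevents entry for a short time against every $|u|\le\nu W$.

*Case 1: $q_2=0$.* For $w=-W$, $2\dot q_2=-(W-u)q_3-\nu_+q_1<0$.

*Case 2: $q_3=0<q_2$.* For $w=W$, $2\dot q_3=-(W+u)q_2-\nu_-q_0<0$.

*Case 3: $\nu_+q_0=\nu_-q_2$.* For $w=W$, the derivative of $\nu_+q_0-\nu_-q_2$ increases with $u$. At $u=\nu W$, it equals $-\frac12\nu_+\nu_-(W-1)(q_1+q_3)<0$.

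*Case 4: only $V=\delta$ is active.* Take $w=-W$. Set $m=\min(q_0,q_2)$ and $v=2q_1-2q_3\in[q_1,2q_1]$, so that $\nabla V=(-s,v,-m,-2q_1)$. Then

$$2\dot V=-(W+u)\alpha_1-(W-u)\alpha_2+\nu_+\alpha_3+\nu_-\alpha_4,$$

where

$$\alpha_1=sq_1+vq_0,\quad \alpha_2=2q_1q_2-mq_3,\quad \alpha_3=vq_2+mq_1,\quad \alpha_4=2q_0q_1-sq_3 .$$

Near the boundary point, $\alpha_3\ge0$ and $\alpha_4\le2\alpha_1$. Since $q_2=m+s$ and $q_0\ge m$,

$$2\alpha_1-\alpha_3\ge s(2q_1-v)+m(v-q_1)\ge0,\qquad 2\alpha_2-\alpha_3=q_1(2q_2-m)+2sq_3\ge0 .$$

Using $|u|\le\nu W$ and $W\ge2$,

$$(W+u)\alpha_1+(W-u)\alpha_2\ge2\nu_-(\alpha_1+\alpha_2)+4\nu\min(\alpha_1,\alpha_2)\ge\nu_+\alpha_3+\nu_-\alpha_4.$$

Hence $\dot V\le0$ near that point, and the claim follows.

Consider the four images of $\mathcal C_\delta$ under the mirror symmetry and $q\mapsto-q$. Their closures meet only at $\pm(0,1,0,0)$, where Case 1 applies to both adjacent images. The complement of their union is therefore safe, since a response defined up to any finite time can be continued. Let $\mathcal S_0$ be the intersection of these complements as $\delta\downarrow0$.

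In each image, $\frac{d}{dt}(q_2^2+q_3^2)=-\nu_+q_1q_2-\nu_-q_0q_3<0$. Thus $\mathcal S_0$ contains all states with $\langle D,\dot D\rangle\ge0$.

Finally, suppose that a trajectory arrives at $K$ with $T_E\neq\pm T$. Up to symmetry, $q_0,q_1>0$ at arrival. By (9), the trajectory was in some $\mathcal C_\delta$ immediately before, and so does not lie in $\mathcal S_0$. ∎

**Lemma 7.** *If $W\ge2$ and $\nu W>U$, the target escapes.*

*Proof.* Consider a state near one of the two states with $X_E=X$ and $T_E=\pm T$. Choose a fixed unit vector $M_0$ orthogonal to $X(0)$ and $\dot D(0)$, with $\langle D(0),M_0\rangle\ge0$. It is close to $\pm N$ and to $\pm N_E$. Define a *dodge* by $w=W\operatorname{sgn}\langle N_E(0),M_0\rangle$. From (1),

$$\ddot D=X-\nu^2X_E+\nu wN_E-uN .$$

Hence, there are a $\tau>0$ and a neighborhood $\mathcal N$ of the two states such that every dodge from $\mathcal N$ satisfies, for all $u$ and $0\le t\le2\tau$,

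$$\langle D(t),M_0\rangle\ge\tfrac14(\nu W-U)t^2,\qquad |\dot D(t)-\dot D(0)|\le\tfrac14|\dot D(0)|.\tag{10}$$

Let $\mathcal S_1$ be the set of endpoints of trajectories of duration $\tau$ in $\mathcal S_0$. It is closed and safe. By Lemma 6, it meets $K$ in at most the two states above. Choose $0<\ell_1\le\nu_-\tau/8$ so that $\mathcal S_1\cap\{|D|\le\ell_1\}\subset\mathcal N$.

Consider a dodge from $\mathcal N$ with $|D(0)|\le\ell_1$. As $|\dot D(0)|\ge\nu_-$, (10) gives

$$|D(t)-t\dot D(0)|\le\tfrac38t|\dot D(0)|,\qquad \tau\le t\le2\tau.$$

On this interval, $\langle D,\dot D\rangle>0$ and $|D|>\ell_1$. The dodge therefore ends in $\mathcal S_1\cap\{|D|>\ell_1\}$, which is in particular nonempty.

If $|D(0)|=\ell_1$, then throughout the dodge

$$|D(t)|\ge\max\left(\ell_1-2t,\ \tfrac14(\nu W-U)t^2\right),$$

which is bounded away from zero. Take the union of $\mathcal S_1\cap\{|D|\ge\ell_1\}$ and all states visited by dodges from $\mathcal S_1\cap\{|D|=\ell_1\}$. Its closure is safe and disjoint from $K$. ∎

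If $\nu<U/2$ and $\nu W>U$, then $W>2$. Hence, Theorem 2(a) is proved.

### C. Large turning radius

In this subsection, $U\to0$, and the constants in $O(\cdot)$ do not depend on $U$. Two elementary facts about a control $|v|\le v_0$ and a frequency $\omega>0$ will be used. First,

$$\left|\int_0^hv(t)e^{i\omega t}dt\right|\le v_0\left(\frac{2h}\pi+\frac2\omega\right),\tag{11}$$

since $|\cos|$ has integral $2$ over each half period. Second, if $\omega h\in2\pi\mathbb N$, square waves give this integral any complex value of modulus at most $2v_0h/\pi$.

Write

$$A=q_0+iq_3=\cos\tfrac I2\,e^{-i\theta_A},\qquad B=q_1+iq_2=\sin\tfrac I2\,e^{-i\theta_B}.$$

Then $I$ is the angle between $N$ and $N_E$, and $K$ is the set where $A$ and $B$ are both real. Equation (9) becomes

$$2\dot A=-i\nu_-A+u\bar B-wB,\qquad 2\dot B=-i\nu_+B+wA-u\bar A.\tag{12}$$

**Lemma 8.** *Fix $\nu$ and $k>1$. For all sufficiently small $U$, a target with $W=kU$ escapes.*

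*Proof.* Choose $h\in(2\pi/\nu)\mathbb N$ with $2(k-1)h/\pi\ge3$. By Dirichlet's approximation theorem, there are positive integers $j,m$ with

$$\varsigma:=|j\nu_--m\nu_+|<\frac1{7kh^2}.$$

With $\theta_A$ followed continuously, define

$$Z=Be^{ij\theta_A/m},\qquad Z_0=3khmU\,e^{i\pi/(2m)} .$$

At a collision, $Z$ lies on a line through the origin whose angle is a multiple of $\pi/m$. The distance from $Z_0$ to these lines is $3khmU\sin\frac{\pi}{2m}\ge3khU$. A state determines only finitely many values of $Z$, so the condition

$$|Z-Z_0|\le2khU\tag{13}$$

confines the state to a closed set disjoint from $K$. It suffices to maintain (13).

While (13) holds, $|B|\le5khmU$, $|A|=1+O(U^2)$, and $\dot\theta_A=\nu_-/2+O(U^2)$. By (12),

$$2\dot Z=i\left(\tfrac{j\nu_-}{m}-\nu_+\right)Z+we^{i(j/m-1)\theta_A}-ue^{i(j/m+1)\theta_A}+O(U^3).$$

On a period of length $h$, this can be written as

$$2\dot Z=we^{i(\nu t+c_1)}-ue^{i(t+c_2)}+\mathcal E,\qquad |\mathcal E|\le6kh\varsigma U+O(U^3)\le U/h,$$

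where $c_1,c_2$ are known at the start of the period.

Suppose that $|Z-Z_0|\le khU/\pi$ at the start. The target selects a square wave that cancels this offset. By (11), at the end of the period,

$$2|Z-Z_0|\le U(2h/\pi+3)\le2khU/\pi .$$

During the period, $|Z-Z_0|\le khU/\pi+\frac12(k+1)hU+\frac12U<2khU$. Starting from $Z=Z_0$, (13) holds forever by induction. ∎

For $W<U$, the vehicle tilts its plane of motion until the target has almost no influence on the timing of an encounter.

**Lemma 9.** *Fix $\nu$ and $0<k<1$. For all sufficiently small $U$, the vehicle intercepts a target with $W=kU$.*

*Proof.* A trajectory to $K$ will be constructed within an arbitrary safe set. For $0<I<\pi$, define $\theta_P=\theta_B+\theta_A$, $\theta_E=\theta_B-\theta_A$, and $\Theta=\theta_E-\nu\theta_P$. The real and imaginary parts of (12) give

$$\dot I=w\cos\theta_E-u\cos\theta_P,\qquad
\dot\Theta=\frac{(1-\nu\cos I)\,u\sin\theta_P+(\nu-\cos I)\,w\sin\theta_E}{\sin I}.\tag{14}$$

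Let $I_0=\arccos\nu$. When $I-I_0=O(U)$, it follows that $\dot\theta_P=1+O(U)$, $\dot\theta_E=\nu+O(U)$, and

$$\dot\Theta=\left(\sqrt{1-\nu^2}+O(U)\right)u\sin\theta_P+O(U^2)\sin\theta_E.\tag{15}$$

Fix $k_1\in(k,1)$, and choose $h\in2\pi\mathbb N$ with $k(2h/\pi+2/\nu)+1\le2k_1h/\pi$.

*Step 1: setting the inclination.* Over a period $h$, the tangents differ by $O(U)$ from those of the uncontrolled motions. By (1) and (11), $N_E$ moves by at most $(2k_1h/\pi-1)U+O(U^2)$. A square wave of amplitude at most $k_1U$ moves $N$ in any direction by any amount up to $2k_1hU/\pi$, with error $O(U^2)$.

The vehicle moves $N$ toward the nearest point at distance $I_0$ from the observed $N_E$. After finitely many periods, $|I-I_0|\le2k_1hU/\pi$. By (14), this bound is then maintained at the ends of periods by a control $u_1$ proportional to $\operatorname{sgn}\cos(\theta_P(0)+t)$, with $|u_1|\le k_1U$. Here $t$ is measured from the start of the period.

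*Step 2: setting the phase.* Add $u_2=v\sin(\theta_P(0)+t)$, with $|v|\le(1-k_1)U$. Over a period, $u_2$ contributes $O(U^2)$ to $I$, so the bound of Step 1 persists. By (15), $u_1$ and $w$ contribute $O(U^2)$ to $\Theta$, whereas $u_2$ contributes $\frac12vh\sqrt{1-\nu^2}+O(U^2)$.

Hence, any $\Theta_*$ within $\pi$ of the current $\Theta$ can be attained in $O(1/U)$ periods, and held at the ends of later periods, with error $O(U^2)$. Take $\Theta_*=2\pi(m-\nu j)$. The integer $j$ is chosen so large that this adjustment ends well before $\theta_P=2\pi(j-1)$, and the integer $m$ is then chosen to put $\Theta_*$ within $\pi$ of $\Theta$. Continue to the last period end with $\theta_P\le2\pi(j-1)$.

*Step 3: removing the error.* The time remaining until $\theta_P=2\pi j$ is $O(1)$, so (15) stays valid for any controls. Follow a relay trajectory with $u=-U\operatorname{sgn}((\Theta-\Theta_*)\sin\theta_P)$, and let $\xi=|\Theta-\Theta_*|$. By (15), $\xi$ remains $O(U^2)$.

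For $2\pi j-\pi/2\le\theta_P\le2\pi j$,

$$|\sin\theta_E|\le|\theta_E-2\pi m|\le\xi+2|\sin\theta_P|.$$

Consequently, whenever $\xi>0$ on this interval,

$$\dot\xi\le-\tfrac12\sqrt{1-\nu^2}\,U|\sin\theta_P|+O(U^2)\xi .$$

For small $U$, $\xi$ reaches zero within the interval and stays there. Thus $\theta_E=2\pi m$ when $\theta_P=2\pi j$. Both $A$ and $B$ are then real, and the state is in $K$. ∎

Increasing $W$ cannot hurt the target. Hence, Lemmas 8 and 9 prove Theorem 2(b).

For part (c), the target stays near the pole $N$, which is always at distance $\pi/2$ from the vehicle.

**Lemma 10.** *Fix $k>2/\pi$ and $0<\ell\le1/4$. There is a $k'$ such that, for all sufficiently small $U$, a target with $\nu=kU$ and $W=k'U$ that starts at $N$ can remain within $3\ell$ of $N$.*

*Proof.* Choose $k'$ so that

$$2k/k'<\ell,\qquad \frac{2}{\pi k}\left(\ell+9k/k'\right)<\ell .$$

The tight turns of the target have angular radius at most $k/k'$. The target circles until its distance from $N$ equals $\ell$. It then follows an $LG$ path, as in [4], to the position of $N$ at that instant, and repeats this rule.

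The $LG$ path exists, since that position is outside the left turning circle and its antipodal circle. Its length is at most $\ell+(2\pi+2)k/k'$, and it stays within $2\ell$ of its endpoint.

Since $\dot N=-uT$, the pole moves by at most $2U+O(U^2)$ in each time interval of length $\pi$. While the path is traversed, it therefore moves by at most

$$\frac2{\pi k}\left(\ell+9k/k'\right)+O(U)<\ell .$$

Hence, the target is within $3\ell$ of $N$ along the path, and within less than $\ell$ at its end. ∎

The states visited under this rule have $d\ge\pi/2-3\ell$, and their closure is safe. Taking $\ell=\min(\varepsilon,1)/4$ and applying Lemma 1 gives part (c). This completes the proof of Theorem 2.

## IV. Results and Conclusions

For the radius $r=0.4$ used for illustration in [4], $U\approx2.29$, and Theorem 2(a) settles the problem for every slower target. For instance, a target with $\nu=1/2$ is intercepted if and only if $W\le2U\approx4.58$. At $r=1/2$, the same criterion holds for all $\nu<\sqrt3/2$.

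For $r$ near $1$, the planar criterion is unreliable. By Theorem 2(b), a target with $\nu=1/10$ escapes with slightly more than a tenth of the vehicle's lateral acceleration. In Theorem 2(c), the speed ratio $kU$ and the acceleration ratio $kk'U$ both tend to zero, while the miss distance stays near $\pi/2$.

In this paper, limits were obtained on the motion of a final location that a Dubins vehicle on a sphere can reach with free terminal orientation. The largest $k$ for which Cockayne's criterion holds throughout $\nu<\min(1,kU)$ lies in $[1/2,\,2/\pi]$. The exact value of this constant, and of $W^*$ for a fixed $U$ with $\nu\ge U/2$, are not determined here.

## Appendix

### A. Proof of Lemma 1

Let $\mathcal S$ be safe and disjoint from $K$, and let $h$ be the sampling period. The target uses $w=0$ in the first period, and its initial state is chosen so that $\mathbf R(0)^T\mathbf R_E(h)\in\mathcal S$. In each later period, it selects a control $u$ that joins the last two observed configurations of the vehicle, and plays a safe response to it. Then $\mathbf R(jh)^T\mathbf R_E((j+1)h)\in\mathcal S$ for all $j$. Hence $d\ge\min_{\mathcal S}d-2h$ at all times, and $h$ can be taken arbitrarily small.

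Suppose now that no such set exists, and fix $\ell>0$. Let $\mathcal A_0=\{d\ge\ell\}$. Let $\mathcal A_{j+1}$ consist of the states from which every $u$ on $[0,h]$ has a response that stays in $\mathcal A_0$ and ends in $\mathcal A_j$. These sets are closed and decreasing. By compactness, their intersection $\mathcal S_h$ is the largest set from which every $u$ has a response that stays in $\mathcal A_0$ and returns to the set at time $h$. Thus $\mathcal S_{h/2}\subset\mathcal S_h$.

If $\mathcal S_h$ were nonempty for all $h=2^{-m}$, the intersection of these sets would be safe, by compactness, and disjoint from $K$. Hence, $\mathcal A_j$ is empty for some $h$ and $j$. From a state outside $\mathcal A_{m+1}$, the vehicle has a control that either achieves $d<\ell$ or ends the period outside $\mathcal A_m$. It therefore achieves $d<\ell$ by time $jh$. ∎

### B. Derivation of (3)–(5)

Let $X\ne X_E$, and let $M$ be any unit vector orthogonal to $D$ and $\dot D$. The identities $z^2+\eta^2+n^2=1$ and $z^2+\eta^2/\nu^2+n_E^2=1$ give (3).

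Write $c_\varphi=\cos(\varphi/2)$ and $s_\varphi=\sin(\varphi/2)$. In a suitable right-handed orthonormal basis $(M_1,M_2,M)$,

$$X=(cc_\varphi,-cs_\varphi,z),\qquad X_E=(cc_\varphi,cs_\varphi,z),$$

$$cT=n(s_\varphi,c_\varphi,0)+\eta(-zc_\varphi,zs_\varphi,c),$$

$$\nu cT_E=\nu n_E(-s_\varphi,c_\varphi,0)+\eta(-zc_\varphi,-zs_\varphi,c).$$

Therefore $D=(0,2cs_\varphi,0)$, and

$$c\dot D=-\big((n+\nu n_E)s_\varphi,\ (n-\nu n_E)c_\varphi+2\eta zs_\varphi,\ 0\big).\tag{16}$$

It follows that $D\times\dot D=2s_\varphi^2(n+\nu n_E)M$, which is nonzero by (3). Orienting $M$ along this vector gives $n+\nu n_E>0$, and hence $n>0$.

Differentiating $\langle D,M\rangle=0$ shows that $\dot M\perp D$. Thus $\dot M=-(\rho c/s_\varphi)M_1$ for some $\rho$. Differentiating $\langle\dot D,M\rangle=0$ gives

$$(1-\nu^2)z+\nu wn_E-un+\rho(n+\nu n_E)=0,$$

which is the expression for $\rho$ in (4). Further, $\dot z=\eta-\rho c^2c_\varphi/s_\varphi$. Equating $\frac d{dt}(2cs_\varphi)$ with the second component of $\dot D$ in (16) yields

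$$\dot\varphi=-\frac{n-\nu n_E}{c^2}-2\rho z,$$

which is (4) by (3).

Finally, for $u=U$, the vector $N+UX$ is constant. For $z>0$, $\Gamma=\langle N+UX,M\rangle$. Since $\langle N,M_1\rangle=-(nzc_\varphi+\eta s_\varphi)/c$,

$$\dot\Gamma=-\rho\left[(Uc^2-nz)\cot(\varphi/2)-\eta\right].$$

As $Uc^2-nz=U-z\Gamma$, this is (5).
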